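# Counting Steps in a Small World

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaganty, Gaur and Ravindran base their small world options on a theorem about search: an $\epsilon$-greedy agent, guided by a function that only approximates distance, finds its target in Kleinberg's lattice in $O((\log|V|)^2)$ steps. We prove this bound by one application of the pigeonhole principle and one double count, with no phases, waiting times or drift theorem. The original proof tacitly assumes that the agent sees a new long edge at every step and never falls back by a phase. We show that the printed statement is false if these assumptions are simply omitted. Our proof covers every case in which they hold, asks less of the guiding function, and extends to agents that revisit nodes and move backwards.

**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics]

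**General Terms:** Algorithms, Theory

**Keywords:** small world networks, greedy routing, double counting

## 1. INTRODUCTION

An agent in a large state space can save many decisions if it is given a few well-placed shortcuts. Kleinberg [6] showed that on a lattice, one random shortcut per node lets a greedy agent reach any target in $O((\log|V|)^2)$ expected steps, and Martel and Nguyen [8] showed that this is tight. Chaganty, Gaur and Ravindran [2] brought the idea to reinforcement learning. There the agent is only sometimes greedy, and it follows a value function in place of the true distance. Their main theorem extends Kleinberg's bound to such an agent.

The usual proof divides the journey into phases, each of which halves the distance to the target. This is the approach of [6, 2]. Liben-Nowell et al. [7] replace distance by rank when choosing edges, and Karbasi et al. [4] analyse phases that halve a rank. A second approach, used on the line by Aspnes et al. [1], applies a theorem of Karp, Upfal and Wigderson [5] to the expected progress in one step. In other graph models, Roos and Strufe [10] handle local optima by backtracking, and Ponomarenko [9] counts greedy steps through the records of a permutation.

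The two approaches carry different costs: (i) phases require comparing balls at consecutive scales, bounding a waiting time at each scale, and finishing the journey below the last scale, while (ii) the second approach requires an auxiliary theorem on monotone Markov chains.

We instead watch a single integer, the number of nodes better than everything the agent has visited. When this number is $k$, pigeonhole puts all $k$ of these nodes close to the agent. The number falls below any threshold $j$ at most once, and summing this fact over $j$ gives the bound.

Several ingredients are borrowed. Bounding the normalising constant by a harmonic sum over ranks follows [7], and rank measures progress in [4]. Writing a running time as a sum of visit probabilities is used by Sandberg [11] and by Doerr and Kötzing [3]. Our last summation is a direct counterpart of the linear case of the bound in [5]. Our contribution is to combine these with the pigeonhole step into a complete proof that needs no geometry of scales and no monotone walk.

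Section 2 sets out the model and the assumptions behind the original proof. Section 3 states the theorem and applies it to agents that move backwards. Section 4 shows why restrictions are needed, and Section 5 concludes. The full proof of the theorem, which uses no outside result, is in Appendix A.

## 2. BACKGROUND

Let $V=\{1,\dots,n\}^r$, with $n\ge2$, and let $\|u-v\|$ be the lattice ($\ell_1$) distance. Besides its lattice edges, each node $u$ has one directed long edge to a node $L(u)$. These edges are drawn independently from the distribution $P_r$,

$$\Pr[L(u)=v]=\frac{\|u-v\|^{-r}}{Z_u}\quad(v\ne u),\qquad Z_u=\sum_{w\neq u}\|u-w\|^{-r}.$$

We write $H=\sum_{j=1}^{|V|-1}1/j$, so that $\ln|V|\le H\le 1+\ln|V|$.

Fix $f:V\to\mathbb R$ with a unique global maximum at $M_f$, and call $g(u)=f(M_f)-f(u)$ the *gap* of $u$. At each step, the agent $\mathcal{GA}_\epsilon$ tosses an independent coin. With probability $1-\epsilon$ it makes a *greedy* move, to an out-neighbour of smallest gap. Otherwise it makes an *exploratory* move. The agent learns $L(u)$ on first visiting $u$. Ties and exploratory moves may be decided by any randomised rule based on what it has seen. It stops on reaching $M_f$, after $T$ steps. Probabilities are over both the edges and the agent's choices.

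Theorem 1 of [2] assumes that

$$\kappa_1\|u-v\|-c_1\le|f(u)-f(v)|\le\kappa_2\|u-v\|-c_2, \tag{1}$$

with $0\le\kappa_1\le\kappa_2$ and $0\le c_2\le c_1/2$, and concludes that $\mathrm E[T]=O((\log|V|)^2)$. Its proof divides by $\kappa_1$ and by $1-\epsilon$, so both must be positive. It places $u$ in phase $j$ when $2^j\le g(u)<2^{j+1}$, and relies on two unstated assumptions.

- **Fresh edges.** Every step examines a new draw from $P_r$. This is used to bound the length of a phase by a geometric series.
- **No relapse.** The phase never increases. This is used to count each phase only once.

These assumptions do not follow from (1), and neither does the conclusion.

*Example 1.* Take $r=1$, $n\ge 5$ and $\epsilon=0$. Let $f(x)=-x$, except that $f(2)=-5$. Then (1) holds with $\kappa_1=1$, $\kappa_2=4$, $c_1=3$ and $c_2=0$. An agent started at 3 alternates between 3 and 4 forever, unless $L(3)=1$ or $L(4)=1$. On the line $Z_u\ge H$, since the $j$-th nearest node to $u$ is within distance $j$. Hence $T=\infty$ with probability at least $1-2/H$.

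## 3. SMALL WORLD SEARCH

We need (1) only at $v=M_f$, and we do not need $c_2$:

$$\kappa_1\|u-M_f\|-c_1\le g(u)\le\kappa_2\|u-M_f\|\qquad(u\in V). \tag{2}$$

This weakening matters. Under (1) with $\kappa_1>0$, the values of $f$ span an interval of length $O(n)$, and only $O(1)$ nodes have values in any unit interval. So for $r\ge2$ and fixed constants, (1) cannot hold for large $n$. Condition (2) allows $f(u)=-\|u-M_f\|$ in every dimension.

*Definition 1.* A step taken from $u$ is a *trial* if the long edge of $u$ has not been seen before, and $g(u)$ is at most twice the smallest gap of any node visited so far.

With fresh edges and no relapse, every step is a trial. The factor two is there only to make this so.

**THEOREM 1.** *Let $f$ satisfy (2) with $\kappa_1>0$ and $c_1\ge0$, let $\epsilon<1$, and put $D=(r\kappa_2+c_1)/\kappa_1$. From any starting node and under any exploration rule, the expected number of trials is at most*

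$$B=\frac{(9D)^rH^2}{1-\epsilon}.$$

*In particular, if every step is a trial, as the proof in [2] assumes, then $\mathrm E[T]\le B=O((\log|V|)^2)$.*

PROOF. Appendix A gives the complete argument, which runs as follows. If $k$ nodes are better than all those visited, the long edge at a trial hits each of them with probability $\Omega(1/(kH))$. So the trial brings their number below $j\le k$ with probability $\Omega(j/(kH))$. For each $j$ this can happen only once. Adding the resulting inequalities with weights $1/j$ counts every trial equally. □

The count of trials assumes nothing about the walk. It therefore also bounds $T$ under local conditions that are easy to check, and that allow both assumptions of Section 2 to fail.

**COROLLARY 1.** *Let $f$ and $B$ be as in Theorem 1. Suppose that every $u\ne M_f$ has a lattice neighbour where $f$ is larger by at least $\delta>0$, and that an exploratory move lowers $f$ by at most $\lambda\delta$, where $\lambda\ge0$. If $(1+\lambda)\epsilon<1$, then*

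$$\mathrm E[T]\le\frac{B}{1-(1+\lambda)\epsilon}.$$

PROOF. Among the first $\min(T,t)$ steps, let $G$ be the number of greedy steps, $W$ the number of exploratory steps, and $R$ the number that set a strict record for $f$. Every record either reaches $M_f$ or is immediately followed by a trial. The first step is also a trial, so $\mathrm E[R]\le B$.

Consider the amount by which the current value of $f$ falls short of the best so far. It starts at zero, is never negative, and is zero after a record. A greedy step that sets no record lowers it by at least $\delta$, and an exploratory step raises it by at most $\lambda\delta$. Hence $G-R\le\lambda W$. Each coin is independent of the past, so taking expectations gives

$$(1-\epsilon-\lambda\epsilon)\,\mathrm E[\min(T,t)]\le B.$$

Now let $t\to\infty$. □

With $\lambda=0$, the corollary covers every $\epsilon<1$, and the size of $\delta$ is irrelevant. With $f(u)=-\|u-M_f\|$ and $\delta=\lambda=1$, it allows arbitrary slips along lattice edges whenever $\epsilon<1/2$. This is the threshold used to define robust options in [2]. Setting $\epsilon=0$ recovers Kleinberg's bound.

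## 4. LIMITS OF THE BOUND

Example 1 shows that a local maximum can trap the agent. We now show that $\kappa_1$ must be positive, and that exploration cannot be left unrestricted. In both cases $r=1$, $M_f=1$, and the agent starts at $n$.

### 4.1 Flat Functions

Let $f(1)=1$ and $f=0$ elsewhere. This satisfies (1) with $\kappa_1=c_1=c_2=0$ and $\kappa_2=1$. Take $\epsilon=0$, and break ties by stepping one node to the left, so that every step is a trial. Each node $u>n/2+1$ has $L(u)=1$ with probability at most $2/(nH)$. With probability at least $1-1/H$, the agent therefore walks through all of these nodes, and so $\mathrm E[T]=\Omega(n)$.

### 4.2 Exploration Along Long Edges

**PROPOSITION 1.** *Let $f(x)=-x$, fix $\epsilon>0$, and let exploratory moves follow a uniformly random out-edge. For every fixed $a>0$, $\Pr[T\le(\ln n)^a]\to0$ as $n\to\infty$.*

PROOF. Let $t=\lceil(\ln n)^a\rceil$ and $\ell=\lceil\sqrt{\ln n}\rceil$. When first seen, the long edge of $u$ ends at a given $v\ne u$ with probability at most $1/(|u-v|H)$. The first $t$ steps reveal the edges of at most $t$ distinct nodes, and at most two of these lie at each distance from $v$. So the probability that any of these edges ends in $\{1,\dots,\ell\}$ is at most $2\ell(1+\ln t)/H$, which tends to zero.

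If none does, the agent needs at least $\ell$ further steps from its start, and also after any move along a long edge. To arrive by time $t$, it must then take $\ell$ consecutive steps without such a move. Given the past, each step is such a move with probability at least $\epsilon/3$. This case thus has probability at most $t(1-\epsilon/3)^\ell$, which also tends to zero. □

## 5. CONCLUSIONS AND FUTURE WORK

The squared logarithm in small world search is a product of two harmonic sums. One normalises the edge distribution, and the other runs over the thresholds that the agent crosses. Counting in this way proves the theorem of [2] wherever its original argument applies, and also for agents that slip backwards.

We have considered only the search theorem, and not its application to learnt value functions. Proposition 1 suggests a question for that setting: how rarely must an agent explore along long edges if it is to keep the $O((\log|V|)^2)$ bound?

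## APPENDIX

## A. COUNTING TRIALS

**THEOREM 1 (restated).** *Under (2), with $\kappa_1>0$, $c_1\ge0$, $\epsilon<1$ and $D=(r\kappa_2+c_1)/\kappa_1$, the expected number of trials is at most $(9D)^rH^2/(1-\epsilon)$. If every step is a trial, this bounds $\mathrm E[T]$.*

PROOF. If the $j$-th nearest other node to $u$ is at distance $d$, then $j\le(2d+1)^r\le(3d)^r$. Summing $d^{-r}\le3^r/j$ over $j$ gives $Z_u\le3^rH$.

Let $A$ be the set of nodes whose gap is smaller than that of every node visited so far. This set never grows, and $1\le|A|<|V|$ until the agent arrives.

*Pigeonhole.* Consider a trial from $u$ with $|A|=k$. Since $k<n^r$, some subcube of $V$ with $\lfloor k^{1/r}\rfloor+1$ nodes per side contains $M_f$. It has more than $k$ nodes, so one of them, $w$, lies outside $A$. Some visited node therefore has gap at most $g(w)\le\kappa_2rk^{1/r}$. Each $v\in A$ has a smaller gap than this, and $u$ has at most twice this gap. By the lower bound in (2),

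$$\|u-v\|\le\|u-M_f\|+\|v-M_f\|\le3Dk^{1/r}.$$

The edge $L(u)$ has not been seen, so given the past,

$$\Pr[L(u)=v]\ge\frac1{(9D)^rHk}\qquad\text{for each }v\in A.$$

*Double count.* Put $q=(1-\epsilon)/((9D)^rH)$, and let $1\le j\le k$. If $L(u)$ is one of the $j$ best nodes of $A$, with ties ordered arbitrarily, and the move is greedy, then $|A|$ falls below $j$. The trial thus takes $|A|$ below $j$ with probability at least $qj/k$. But $|A|$ falls below $j$ at most once. Writing $p_k$ for the expected number of trials with $|A|=k$, we get

$$\sum_{k\ge j}p_k\,\frac{qj}{k}\le1\qquad(1\le j<|V|).$$

Dividing by $qj$ and summing over $j$,

$$\sum_kp_k\;=\;\sum_{j=1}^{|V|-1}\sum_{k\ge j}\frac{p_k}{k}\;\le\;\sum_{j=1}^{|V|-1}\frac1{qj}\;=\;\frac{(9D)^rH^2}{1-\epsilon}.\qquad\square$$
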